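# SMOOTHED PIVOT BOUNDS FOR THE LONG-STEP DUAL SIMPLEX METHOD WITH GUB CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ratio test of the dual simplex method can be replaced by an LP knapsack problem with generalized upper bound (GUB) constraints, so that one pivot passes many breakpoints. We bound the number of these long steps under Dantzig's rule of largest infeasibility. The problem has $d$ equality rows besides its GUB rows. Its $n$ columns, costs included, have norm at most one and receive Gaussian perturbations of standard deviation $\sigma\le1$.

If every variable lies in a GUB set of size at most $g$, and the multipliers stay in a ball of radius $R\ge1$, then with high probability there are at most $(gdR\ln n/\sigma)^{O(d)}$ long steps. This is polylogarithmic in $n$ when the other parameters are fixed, whereas the ordinary ratio test can need $\Omega(n)$ pivots. For $g\ge3$ the method uses a slightly extended notion of basis.

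A second bound, $(n/\sigma)^{O(1)}\exp(O(\sqrt{d\ln n\ln 2d}))$, allows arbitrary multipliers and variables outside the GUB sets. It holds for long steps when $g=2$, and for ordinary steps with any $g$. In particular, Dantzig's rule has subexponential smoothed complexity on ordinary linear programs with a finite optimum. Both bounds hold simultaneously for all feasible right-hand sides and all starting bases.

## 1. INTRODUCTION

Glover and Klingman [7] gave an $O(n(\log n+\log m))$ algorithm for the linear program with one row and $m$ GUB constraints. One of their reasons, which they credit to Witzgall [15], was that this problem can speed up the dual simplex method on problems with several rows. The knapsack performs an exact line search along the pivot direction.

The cost of one such long step is settled, since Dyer [5] and Zemel [16] solve the knapsack in linear time. For bounded variables the long step is now standard as the bound-flipping ratio test [11, 12], and it also underlies the regression algorithm of Barrodale and Roberts [3]. The remaining question is how many pivots it saves. Bounds obtained by other algorithms, such as linear time for a fixed number of rows [16] or the strongly polynomial bound announced in [17], do not answer it. In the worst case, Dantzig's rule is already exponential without GUB constraints [10].

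Two lines of earlier work are closest to ours. Spielman and Teng [13] showed that the shadow vertex rule takes polynomially many pivots after a Gaussian perturbation. Their bound has been much improved [2, 4, 8, 14], and the model has been brought closer to practice [1]. These analyses all follow a shadow path, which neither Dantzig's rule nor a long step respects. Kitahara and Mizuno [9] analyzed Dantzig's rule through the ratio of the largest to the smallest positive entry of any basic feasible solution. After a perturbation, that ratio can still be exponential in $d$.

We prove the two bounds stated in the abstract as Theorems 5 and 6. We know of no earlier polylogarithmic bound for long steps on problems with several rows. Nor do we know of an earlier subexponential bound for Dantzig's rule in the model of [13].

The proofs allow badly conditioned bases to occur, but show that they cannot occur for long. In a sequence of unproductive pivots, the *last* departure of each column is an unlikely event, and these events can be exposed one at a time in reverse order. For the polylogarithmic bound we must also avoid paying a factor $n$ for the identity of each entering column. The line search makes this possible, because deleting a few GUB sets hardly moves its outcome.

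Remark 1 below adapts the inequality of [9]. The use of log-Lipschitz densities follows [4]. Union bounds over short sequences of improving moves are familiar from the smoothed analysis of local search [6].

## 2. PROBLEM NOTATION

The problem is

$$\text{Minimize}\quad \sum_{j\in N}c_jx_j \tag{1}$$

$$\text{subject to}\quad \sum_{j\in N}a_jx_j=b, \tag{2}$$

$$\sum_{j\in J_k}x_j=1,\qquad k=1,\dots,m, \tag{3}$$

$$x_j\ge0,\qquad j\in N=\{1,\dots,n\}. \tag{4}$$

Here $a_j,b\in\mathbb R^d$ and $n\ge\max(3,d)$. The GUB sets $J_k$ are disjoint, have between $2$ and $g$ elements, and have union $J$. We call $b$ *feasible* if (2)–(4) has a solution. As in [7], we put the remaining variables in a set $J_0=(N-J)\cup\{0\}$, where $x_0$ is an unrestricted fictitious variable with $a_0=0$ and $c_0=0$.

The vectors $(a_j,c_j)$, $j\in N$, are independent Gaussians with covariance $\sigma^2I$, where $0<\sigma\le1$. Their means $(\bar a_j,\bar c_j)$ are arbitrary vectors of norm at most one.

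Each main theorem discards at most six events, each of probability at most $n^{-6d}$. The word *typically* means "outside the events discarded so far." By the Gaussian tail bound, typically

$$\|(a_j,c_j)\|\le L:=10\sqrt{d\ln n}\qquad\text{for all }j.$$

All constants in $O(\cdot)$ are absolute. We write $\langle y\rangle=\sqrt{1+\|y\|^2}$.

**The dual objective.** Put $r_j(y)=c_j-a_j\cdot y$. The dual problem is to maximize the concave function

$$\varphi(y)=b\cdot y+\sum_{k=1}^m\min_{j\in J_k}r_j(y)$$

over $D=\{y: r_j(y)\ge0\text{ for }j\in J_0\}$. For $y\in D$ and $j\in J_k$, let $s_j(y)=r_j(y)-\min_{l\in J_k}r_l(y)$. Every $x$ satisfying (2) and (3) obeys

$$\varphi(y)=c\cdot x-\sum_jx_js_j(y). \tag{5}$$

**Bases.** Partition $N\cup\{0\}$ into classes $C$, each inside one $J_k$, with $\sum_C(|C|-1)=d$. Within $J_0$, only the class of $0$ may have more than one element. The *ties* $r_j=r_l$ within classes give $d$ equations. There are at most $(n+1)^{2d}\le n^{3d}$ such partitions $B$. Almost surely each determines a unique point $y_B$, at which different classes of one $J_k$ are not tied (see Theorem 1).

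We call $B$ a *basis* if $y_B\in D$. The class attaining the minimum of $r_j(y_B)$ in $J_k$ is *leading*. The basic solution $x^B$ is the unique solution of (2) whose entries sum to one on each leading class and to zero on every other class.

A basis is *proper* if all its nonsingleton classes are leading. Proper bases are the usual dual feasible bases of (1)–(4). When $g=2$, every basis is proper. When $g\ge3$, a long step may continue after a tied class has been overtaken, and we then retain its ties.

**Remark 1.** Let $\xi=\max(0,\max_{j\in N}-x^B_j)$. If $\xi=0$, then $x^B$ is optimal. For all $y\in D$,

$$\varphi(y)-\varphi(y_B)\le 2dL\,\xi\,\min\bigl(\|y-y_B\|,\langle y\rangle\bigr). \tag{6}$$

*Proof.* By (5), $\varphi(y_B)=c\cdot x^B$. This gives the first assertion, and shows that the left side of (6) is $-\sum_jx^B_js_j(y)$. Every class has a nonnegative sum of entries. The expression therefore does not decrease if each slack is reduced by the least slack in its class.

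At most $d$ terms then remain, none with index $0$. Each is at most $\xi(r_j(y)-r_l(y))$ for a pair $j,l$ tied at $y_B$. This difference is at most $2L\|y-y_B\|$ and at most $2L\langle y\rangle$. ∎

**The method.** Let $b$ be feasible.

*Step 0.* Start from any basis.

*Step 1.* Stop if $\xi=0$. Otherwise choose $i\in N$ with $x^B_i=-\xi$, and let $i'$ be another member of its class. Make $i$ a singleton. The remaining $d-1$ ties define a line. Let $z$ be its unit direction along which $r_i-r_{i'}$ increases, and let $\alpha=|(a_i-a_{i'})\cdot z|$ be the rate of increase.

*Step 2.* A *breakpoint* is a point of $D$ on the ray $y_B+tz$, $t>0$, at which two classes attain the minimum in some $J_k$. A *short step* moves to the first breakpoint. A *long step* moves to the first breakpoint that maximizes $\varphi$ on the ray.

*Step 3.* Merge the two classes tied there, and return to Step 1.

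From a proper basis, short steps give the textbook dual simplex method. A long step is found from the optimal multiplier of the knapsack of [7] with costs $r_j(y_B)$, coefficients $a_j\cdot z$ and right-hand side $b\cdot z$.

For either kind of step, let $y'$ be the first breakpoint and $B'$ the basis there. Put $\tau=r_i(y')-r_{i'}(y')$. By (5), the initial slope of $\varphi$ is $\xi\alpha$, and

$$\text{the step increases }\varphi\text{ by at least }\varphi(y')-\varphi(y_B)=\xi\tau. \tag{7}$$

Thus no basis repeats. Since $r_i>r_{i'}$ along the ray, $i$ is a singleton both in $B'$ and in the next basis.

**Remark 2.** The case $g=2$ includes variables with bounds $0\le x_j\le1$. Write the perturbed column as the difference of two independent Gaussian columns of variance $\sigma^2/2$, the second with mean zero. Make these a GUB set, and add the second coefficient vector to $b$. This changes $\varphi$ only by a constant. The dependence of $b$ on the data is harmless, because our bounds hold for all feasible $b$ at once.

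## 3. PROPERTIES OF PERTURBED BASES

This section and Section 6 need only that each column's standard deviation lies between $\sigma$ and $1$. They therefore cover mixtures of bounded and ordinary variables as well.

**Remark 3.** Let $X_1,\dots,X_p$ be disjoint blocks of the Gaussian data, each within one column. Let $F>0$ be a function of the data such that $\ln F$ is $\kappa$-Lipschitz in each block, where $\kappa\ge1/\sigma$. Suppose that the event $T_\nu$ does not depend on $X_{\nu+1},\dots,X_p$. Suppose also that, given all other data, $T_\nu$ confines $X_\nu$ to a slab of width $\varepsilon$. Then

$$\mathbb E\bigl[F\,\mathbf 1_{T_1\cap\dots\cap T_p}\bigr]\le(5\kappa\varepsilon)^p\,\mathbb EF.$$

*Proof.* Fix everything except the component of $X_p$ normal to its slab. From any value, move a distance at most $1/\kappa$ in the direction of the mean. The Gaussian density falls by a factor of at most $e^{1/2}$, and $F$ by at most $e$. Their product is therefore everywhere at most $5\kappa$ times its integral.

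Integrating out $X_p$ thus replaces $F\mathbf 1_{T_p}$ by at most $5\kappa\varepsilon\,\mathbb E_{X_p}F$. The function $\mathbb E_{X_p}F$ satisfies the same hypothesis in the other blocks, so induction applies. ∎

Objective gaps can be arbitrarily small, since $b$ is arbitrary. The next result shows that they occupy few scales.

**Theorem 1.** There is $M=(nL/\sigma)^{O(d)}$ such that typically $\langle y_B\rangle\le M$ for all bases, and the following holds. For every feasible $b$ there are $S=O(d\ln M)$ intervals of the form $[2^t,2^{t+1})$ that contain every difference $\varphi(y^*)-\varphi(y_B)$ in which $B$ admits a step and $y^*$ is a basis point with $\varphi(y^*)\ge\varphi(y')$.

*Proof.* Fix a partition and a representative of each class, using $0$ for its own class. Given the representatives' columns, the $d$ rows of the tie equations are independent Gaussians. Each is within $\varepsilon$ of the span of the others with probability $O(\varepsilon/\sigma)$. If none is, the inverse matrix has norm at most $\sqrt d/\varepsilon$.

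Next take two classes of one $J_k$, and choose one that does not contain $0$. Adding a common number to its costs leaves $y_B$ fixed. Hence the two classes have reduced costs within $\varepsilon$ of each other with probability $O(\sqrt d\,\varepsilon/\sigma)$.

A union bound now gives $M$ such that, typically, $2dL\langle y_B\rangle\le M$ for all bases and every nonzero slack at a basis lies in $[1/M,M/n]$. It also gives $\tau\ge1/M$ for every step.

By (6) and (7), the difference in question lies in $[\xi/M,\xi M]$, and so does the gap from $y_B$ to the optimum. By (5), that gap is $\sum_jx^*_js_j(y_B)$ for an optimal vertex $x^*$. It is therefore within a factor $M$ of some positive entry of $x^*$. A vertex has at most $m+d$ positive entries, so at most $2d$ entries lie outside $\{0,1\}$. Every difference is thus within a factor $M^3$ of one of $2d+1$ numbers. ∎

**Corollary 1.** Fix a basis point $y^*$ and $0<\theta\le1$. Typically, a run has at most $S(1+1/\theta)$ steps that satisfy $\varphi(y')\le\varphi(y^*)$ and gain at least $\theta(\varphi(y^*)-\varphi(y_B))$.

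Indeed, each such step multiplies the difference by at most $1-\theta$.

## 4. CURVATURE OF THE DUAL OBJECTIVE

In Sections 4 and 5 we assume $N=J$, so that $D=\mathbb R^d$. Fix $R\ge1$ and put

$$Y=\{y:\|y\|\le R\},\qquad Q=\frac{gdR\ln n}{\sigma},\qquad \lambda=\frac{2\sqrt{\ln n}}{\sigma},\qquad \ell_0=\frac1{4\lambda L}.$$

We first define a local density of breakpoints. Let $\gamma$ be the density of $N(0,\sigma^2)$, and put $\psi=\gamma+1/(\sigma n)$. Considering $|t|\le2\sigma\sqrt{\ln n}$ and its complement separately gives $|\psi'(t)|\le\lambda\psi(t)$.

Let $\tilde a_j$ be the nearest point to $a_j$ in the ball of radius $L$. Typically $\tilde a_j=a_j$. For $j\in J_k$ define

$$u_j(y)=\bar c_j-\tilde a_j\cdot y-\min_{l\in J_k-\{j\}}(c_l-\tilde a_l\cdot y).$$

With the vectors $\tilde a$ in place of $a$, column $j$ takes part in a breakpoint exactly where $u_j(y)+c_j-\bar c_j=0$. Put

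$$w_k(y)=\sum_{j\in J_k}\mathbb E\bigl[\psi(u_j(y))\mid a_l,\ l\in J_k\bigr],\qquad \rho(y)=\sum_k\mathbb E\,w_k(y).$$

The function $\rho$ is deterministic, and $1/\sigma\le\rho\le n/\sigma$. Since $u_j$ is $2L$-Lipschitz in $y$, both $w_k$ and $\rho$ vary by a factor of at most $3$ over a distance $2\ell_0$. Also, $\ln w_k(y)$ is $\lambda\|y\|$-Lipschitz in each $a_l$.

Along a fixed line parametrized by length, let $u_j'$ denote the derivative of $u_j$. Integrating over $c_j$, the change of variables formula gives, for $f\ge0$,

$$\mathbb E_{c_j}\sum_{t:\ u_j(t)+c_j-\bar c_j=0}f(t)=\int f(t)\,|u_j'(t)|\,\gamma(u_j(t))\,dt. \tag{8}$$

At such a breakpoint the slope of $\varphi$ falls by $|u_j'|\le2L$.

For a segment $I$, let $W(I)$ be the total fall in the slope of $\varphi$ at interior points of $I$. It does not depend on $b$.

**Theorem 2.** There is $P=Q^{O(1)}$, $P\ge1$, such that typically, for every segment $I$ of length $\ell\le\ell_0$ and every $y\in I\cap Y$,

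$$\rho(y)\ell/P-P\le W(I)\le P\,(1+\rho(y)\ell).$$

*Proof.* Use the vectors $\tilde a$ throughout. For a unit vector $z$, put

$$K(y,z,\ell)=\frac{2\varphi(y)-\varphi(y+\ell z)-\varphi(y-\ell z)}{\ell}.$$

This is the sum of the falls in slope at points $y+tz$, weighted by $(1-|t|/\ell)_+$. Each breakpoint involves two columns, so (8) gives

$$\mathbb EK=\frac12\int_{-\ell}^{\ell}\Bigl(1-\frac{|t|}\ell\Bigr)\sum_j\mathbb E\bigl[\gamma(u_j)\,u_j'^2\bigr]\,dt.$$

The sum in the integrand is at most $4L^2\rho$.

For a lower bound at a point of norm at most $2R$, note that the minimizer $l$ in $u_j$ does not depend on $a_j$. Put $\varepsilon=1/(40\lambda R)$. By Remark 3, the event $|(a_j-\tilde a_l)\cdot z|\le\varepsilon$ carries at most half of $\mathbb E\psi(u_j)$. Replacing $\psi$ by $\gamma$ and excluding $\|a_j\|>L$ loses at most $2/\sigma$ in total over $j$. The sum is therefore at least $\varepsilon^2(\rho/2-2/\sigma)$.

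Thus, for $\ell\le\ell_0$ and $\|y\|\le R+\ell_0$,

$$\rho(y)\ell\,Q^{-O(1)}-1\le\mathbb EK\le Q^{O(1)}\rho(y)\ell.$$

Now $K$ is a sum of independent terms in $[0,2L]$, one for each GUB set. By Chernoff's bound, it lies between $\frac12\mathbb EK-O(Lt)$ and $2\mathbb EK+O(Lt)$, except with probability $2e^{-t}$.

Let $\ell_1=\ell_0\sigma/n$. For $\ell_1\le\ell\le\ell_0$, the function $K$ is Lipschitz in $(y,z,\ell)$ with constant $(nQ)^{O(1)}$. A net of size $(nQ)^{O(d)}$, with $t=O(d\ln(nQ))$, makes the estimates uniform. For $\ell<\ell_1$ we have $\rho\ell\le1$, and it suffices that $K$ is nonnegative and nondecreasing in $\ell$.

Finally, if $I$ has midpoint $y_c$ and direction $z$, then $K(y_c,z,\ell/2)\le W(I)\le2K(y_c,z,\ell)$. ∎

**Corollary 2.** There is $P_1=Q^{O(1)}$, $P_1\ge1$, for which the following typically holds. Let $y,v\in Y$, $\Delta=\|v-y\|$ and $\beta\ge0$. Suppose that the initial slope of $\varphi$ from $y$ toward $v$ is at most $\beta$, and that $\varphi(v)\ge\varphi(y)-\beta\Delta$. Then

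$$\Delta\max(\rho(y),\rho(v))\le P_1(1+\beta).$$

*Proof.* Assume $\Delta>0$ and let $\ell=\min(\Delta,\ell_0)/2$, so that $\Delta/\ell\le4R/\ell_0$. If $I\subset[y,v]$ has length $\ell$ and ends at least $\ell$ before $v$, concavity gives

$$\varphi(v)-\varphi(y)\le\beta\Delta-\ell\,W(I).$$

Hence $W(I)\le8R\beta/\ell_0$. Apply the lower bound of Theorem 2 to the first and the last such $I$. ∎

## 5. THE NUMBER OF LONG STEPS

A GUB set is *active* in a basis if it contains a nonsingleton class. A basis has at most $d$ active sets, and a step activates at most one. Put

$$q=4d\lceil\ln n\rceil,\qquad \Lambda=(3qg^2)^d=Q^{O(d)}.$$

At most $\Lambda$ bases have all their active sets in a given family of $3q$ sets. Hence any $\Lambda$ consecutive steps involve more than $3q$ active sets.

We first exclude long sequences of steps that run almost parallel to the tie being released.

**Theorem 3.** There is $\eta=Q^{-O(d)}$, $\eta\le1$, such that typically no feasible $b$ admits $\Lambda$ consecutive long steps in $Y$ that all have $\alpha<\eta$.

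*Proof.* Suppose that such steps exist. Cut the sequence when exactly $q$ sets have been active, and name them $G_1,\dots,G_q$ in order of appearance.

*Entries.* For $\nu>d$, the set $G_\nu$ first became active at one of its breakpoints $y_\nu\in Y$. This point maximizes $\varphi$ on a line defined by $d-1$ ties within $G_1,\dots,G_{\nu-1}$.

Choose $p_\nu$ within $\ell_0$ of $y_\nu$ from a fixed net of $Y$. Feasibility gives $\|b\|\le nL$, so we may choose $b^\circ$ within distance $1$ of $b$ from a fixed net of size $(3nL)^d$. Form $\varphi^\circ$ from $\varphi$ by replacing $b$ with $b^\circ$ and deleting the terms of $G_1,\dots,G_q$. Let $y_\nu^\circ$ be the lexicographically first maximizer of $\varphi^\circ$ on the part of the line in $Y$.

The function $\varphi-\varphi^\circ$ is $(qL+1)$-Lipschitz. Corollary 2 therefore applies from $y_\nu$ to $y_\nu^\circ$ with $\beta=qL+1$. It shows that $y_\nu$ lies in the segment $I_\nu$ of the line given by

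$$\|y-p_\nu\|\le\ell_0,\qquad \|y-y_\nu^\circ\|\le3P_1(qL+2)/\rho(p_\nu). \tag{9}$$

The definition of $I_\nu$ does not use the data of $G_\nu,\dots,G_q$.

*Exits.* At least $q-d$ of the sets are inactive in the final basis. Choose $q-d$ of them, and consider the last step at which each becomes inactive. At that step it releases its only tie $\{i,i'\}$, and

$$|(a_i-a_{i'})\cdot z|<\eta. \tag{10}$$

The direction $z$ is determined by coefficient vectors of sets that are still active afterward. List these steps in reverse time order. The events (10) then have the form required by Remark 3, with blocks $a_i$ and width $2\eta$. They do not involve the costs.

*The union bound.* A *pattern* specifies $b^\circ$, the points $p_\nu$, and the ties that describe the entry lines and the ordered exits. A tie is named by a position in the list $G_1,\dots,G_q$ and two positions within that set. There are at most $(3nL)^dQ^{O(dq)}$ patterns.

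Fix a pattern and the identities of $G_1,\dots,G_q$. Condition on all data of the other sets. Condition also on the coefficient vectors of these $q$ sets, which we may assume have norm at most $L$. Now expose their costs in order.

By (8) and (9), the conditional probability that $G_\nu$ has a breakpoint in $I_\nu$ is at most

$$6L\,|I_\nu|\,w_{G_\nu}(p_\nu)\le Q^{O(1)}\,\frac{w_{G_\nu}(p_\nu)}{\rho(p_\nu)}.$$

All the entry conditions therefore hold with conditional probability at most $Q^{O(q)}F$, where

$$F=\prod_{\nu>d}\frac{w_{G_\nu}(p_\nu)}{\rho(p_\nu)}.$$

This function depends only on coefficient vectors, and $\ln F$ is $\lambda R$-Lipschitz in each. By Remark 3, the entry and exit conditions hold together with probability at most

$$Q^{O(q)}(10\lambda R\eta)^{q-d}\,\mathbb EF.$$

Sum over the identities of the sets. By independence and the definition of $\rho$, each position $\nu>d$ contributes a factor of at most one to $\sum\mathbb EF$. The first $d$ positions contribute at most $n^d$. The total probability is at most

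$$(3n^2L)^d\,Q^{O(dq)}\,(10\lambda R\eta)^{q-d}.$$

Since $n^{4d}\le e^q$ and $q-d\ge3q/4$, this is below $n^{-6d}$ for $\eta=Q^{-Cd}$ with a sufficiently large constant $C$. ∎

Near the optimum, a single breakpoint can obstruct a step, so we need a second result. Fix $H\ge1$. Call $\delta=2^{-t}\ell_0$, for an integer $t\ge0$, a *scale* if $\delta\ge\ell_0\sigma/(2n)$. A sequence of steps is *$\delta$-confined* if all points traversed lie in $Y$, lie within $2R\delta/\ell_0$ of the starting point of some run, and satisfy $\delta\rho\le3H$. Only the existence of such a common center in $Y$ will be used.

**Theorem 4.** There is $\eta'=(HQ^d)^{-O(1)}$ such that typically, for every scale $\delta$ and every feasible $b$, any $\Lambda$ consecutive $\delta$-confined steps include one with $\tau>\eta'\delta$.

*Proof.* Suppose that all the steps have $\tau\le\eta'\delta$. Scan them backward, beginning with the family $U$ of sets active in the final basis.

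Whenever the basis before a step has an active set outside $U$, *record* the step. That set is the one containing the leaving index $i$. Add it to $U$, together with the set in which the first breakpoint occurs. Each record adds at most two sets. By the choice of $\Lambda$, we obtain $q$ records, and we then stop with $|U|\le d+2q$.

A recorded step satisfies

$$0\le r_i(y_{B'})-r_{i'}(y_{B'})\le\eta'\delta. \tag{11}$$

The point $y_{B'}$ does not depend on $c_i$. It also does not depend on sets added to $U$ by subsequent records. The events (11), in order of recording, thus have the form required by Remark 3, with blocks $c_i$ and width $\eta'\delta$.

At most $d$ members of $U$ were active in the first basis of the sequence. Every other member has a breakpoint at a point traversed.

Fix a maximal $\delta$-separated subset of $Y$ for each scale. There are $(nQ)^{O(d)}$ choices for the scale and a net point near the common center. Given these, each breakpoint traversed is within $\delta$ of one of $Q^{O(d)}$ net points $p$, and we need only points with $\delta\rho(p)\le9H$.

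If $J_k$ has a breakpoint within $\delta$ of $p$, then

$$f_k(p):=\sum_{j\in J_k}\exp\Bigl(1-\frac{|u_j(p)+c_j-\bar c_j|}{2L\delta}\Bigr)\ge1.$$

The logarithm of $f_k(p)$ is $1/(2L\delta)$-Lipschitz in each cost, and $1/(2L\delta)\ge2\lambda$. Integrate the $j$th term over $c_j$, using $\gamma(t-u_j)\le e^{\lambda|t|}\psi(u_j)$. The result is at most $24L\delta\,\psi(u_j(p))$. Hence

$$\sum_k\mathbb Ef_k(p)\le24L\delta\rho(p)=O(LH). \tag{12}$$

A pattern now specifies the scale and center, the size of $U$, and which positions in $U$ were initially active. It also specifies a net point for every other position, and the ties of $B'$ and the pair $i,i'$ for every record. There are $(nQ)^{O(d)}Q^{O(dq)}$ patterns.

For each pattern and each choice of the sets, apply Remark 3 with $F$ equal to the product of the corresponding $f_k(p)$. Then sum over the sets, using (12) and a factor $n$ for each initially active position. The total probability is at most

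$$(nQ)^{O(d)}\,(HQ^d)^{O(q)}\,(5\eta')^q.$$

This is below $n^{-6d}$ for a suitable $\eta'$. ∎

These results give the polylogarithmic bound.

**Theorem 5.** Suppose that $N=J$, and fix $R\ge1$. With probability at least $1-n^{-3d}$, the following holds for every feasible $b$ and every starting basis. Any sequence of consecutive long steps whose multipliers satisfy $\|y\|\le R$ has length at most

$$\left(\frac{gdR\ln n}{\sigma}\right)^{O(d)}.$$

*Proof.* Let $y^*$ be the last point of the sequence, and put $\xi^\circ=4P/\eta$. By (6), every directional slope at a basis point is at most $2dL\xi$. We divide the sequence at the first basis with $\xi<\xi^\circ$, if there is one.

*First part.* Consider a step from $y$ with $\xi\ge\xi^\circ$ and $\alpha\ge\eta$. Its initial slope $\xi\alpha$ is at least $4P$. By Theorem 2, at least half of this slope remains over the distance

$$\ell=\min\Bigl(\ell_0,\ \frac{\xi\alpha}{4P\rho(y)}\Bigr).$$

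The step therefore gains at least $\xi\alpha\ell/2$. On the other hand, Corollary 2 gives

$$\|y^*-y\|\le\min\Bigl(2R,\ \frac{P_1(1+2dL\xi)}{\rho(y)}\Bigr)\le Q^{O(1)}\,\frac{\ell}{\eta}.$$

By (6), the step gains a fraction at least $\eta^2Q^{-O(1)}$ of $\varphi(y^*)-\varphi(y)$. Corollary 1 allows only $Q^{O(d)}$ such steps. By Theorem 3, one occurs among every $\Lambda$ consecutive steps. The first part thus has length $Q^{O(d)}$.

*Second part.* Let $y^\circ$ be its starting point, and put $H=P_1(1+2dL\xi^\circ)=Q^{O(d)}$. Every later point $v$ has $\varphi(v)\ge\varphi(y^\circ)$. Corollary 2 gives

$$\|v-y^\circ\|\max(\rho(y^\circ),\rho(v))\le H. \tag{13}$$

Let $\delta$ be the largest scale with $\delta\rho(y^\circ)\le H$. One exists because $\rho\le n/\sigma$.

If $\delta<\ell_0$, then (13) gives $\|v-y^\circ\|<2\delta$. Otherwise $\|v-y^\circ\|\le2R=2R\delta/\ell_0$. Moreover, $\delta\rho(v)\le3H$. This follows from the slow variation of $\rho$ if $\|v-y^\circ\|\le\ell_0$, and from (13) otherwise. The second part is therefore $\delta$-confined, with center $y^\circ$.

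By Theorem 4, every $\Lambda$ consecutive steps include one with $\tau>\eta'\delta$, where $\eta'=Q^{-O(d)}$. By (7), this step gains at least $\xi\eta'\delta$. By (6), its remaining gap to $y^*$ is at most $8dL\xi R\delta/\ell_0$. Corollary 1 again bounds the number of such steps, and hence the length of this part, by $Q^{O(d)}$. ∎

The restriction on the multipliers holds when $b$ is not too close to infeasibility.

**Corollary 3.** Suppose that $N=J$, and fix $0<\theta\le1$ and $R_0\ge1$. With probability at least $1-n^{-3d}$, the following holds. If every point within distance $\theta m$ of $b$ is feasible, then from every basis with $\|y_B\|\le R_0$ the method reaches an optimum in $(gdR_0\ln n/(\theta\sigma))^{O(d)}$ long steps.

*Proof.* Weak duality for the right-hand side $b+\theta m\,y/\|y\|$ gives $\varphi(y)\le mL-\theta m\|y\|$. By (5), the starting value is at least $-mL-2mL\langle y_B\rangle$. All iterates therefore have norm at most $R=6LR_0/\theta$. ∎

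Short steps admit no such bound. Take $g=2$, zero means, $\sigma=1$ and $b=\frac12\sum_ja_j$. Maximizing $\varphi$ is then least absolute deviations regression on $m$ Gaussian observations. Fix $d$, let $m\to\infty$, and start at the point $y_0\ne0$ determined by the first $d$ sets.

By the uniform law of large numbers, the mean absolute residual at $y$ is asymptotic to a constant times $\langle y\rangle$. The optimum thus tends to $0$, and for large $m$ every improving run stays within radius $\|y_0\|+1$. A positive fraction of the sets have different leading variables at the start and at the optimum. An ordinary pivot exchanges one variable, so every ordinary simplex method needs $\Omega(m)$ pivots. Theorem 5 gives $(\ln m)^{O(d)}$ long steps.

## 6. A BOUND SUBEXPONENTIAL IN THE NUMBER OF ROWS

If a polynomial factor in $n$ is acceptable, the backward scan alone gives a better dependence on $d$. We now allow $N\ne J$, including $m=0$, and place no restriction on the multipliers.

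**Theorem 6.** Suppose that either

(a) every GUB set has two elements, and short or long steps are used; or

(b) the GUB sets are arbitrary, and short steps are used from a proper basis.

With probability at least $1-n^{-3d}$, for every feasible $b$ and every such start, the method reaches an optimum in at most

$$(n/\sigma)^{O(1)}\exp\bigl(O(\sqrt{d\ln n\,\ln 2d})\bigr)$$

steps.

*Proof.* In both cases all the bases visited, and all the bases $B'$, are proper. A proper basis is determined by its *support*, the set of indices in $N$ that lie in nonsingleton classes. Put

$$h=\min\Bigl(d,\Bigl\lceil\sqrt{d\ln n/\ln2d}\,\Bigr\rceil\Bigr),\qquad \Lambda_0=(7d)^{8h},\qquad \eta_0=\frac{\sigma\,n^{-9d/h}}{5(n+1)^6\Lambda_0}.$$

We claim that typically every $\Lambda_0$ consecutive steps include one with $\tau>\eta_0\langle y'\rangle$.

First, let $U$ be a union of supports that exceeds one of them by at most $4h$ indices. Define

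$$\operatorname{rank}U=|U\cap J_0|+\sum_{k\ge1}(|U\cap J_k|-1)_+.$$

Every support has rank $d$, and $\operatorname{rank}U\le d+4h$. No GUB set meets $U$ in exactly one index. Thus any support inside $U$ omits at most $2(\operatorname{rank}U-d)\le8h$ of its indices. Since $|U|\le6d$, there are at most $\Lambda_0$ such supports.

Now suppose that the claim fails, and scan the offending steps backward. Begin with $U$ equal to the final support. Whenever the support before a step is not contained in $U$, record the step, and add that support and the support of $B'$ to $U$. This adds at most four indices. There are $\Lambda_0+1$ distinct bases, so we obtain $h$ records.

At a record, let $j$ be an index of the earlier support that was outside $U$. Either $j=i$, or the class being dissolved is the pair $\{i,j\}$ in a GUB set. In the second case take $i'=j$.

In both cases $j$ is outside the support of $B'$. We already know this for $j=i$. For $j=i'$ it holds under (a), because the whole GUB set is $\{i,j\}$. It holds under (b), because $B'$ is the next basis, whose support is already in $U$.

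Consequently, the event

$$0\le r_i(y_{B'})-r_{i'}(y_{B'})\le\eta_0\langle y_{B'}\rangle$$

confines $(a_j,c_j)$ to a slab of width $\eta_0$. It does not depend on indices added by subsequent records, so Remark 3 applies with $F=1$.

There are at most $n^{3d}$ final bases. Each record has at most $(n+1)^6\Lambda_0$ descriptions, specifying the added indices, the basis $B'$, and the pair $i,i'$ with its distinguished member $j$. The failure probability is at most

$$n^{3d}\bigl((n+1)^6\Lambda_0\cdot5\eta_0/\sigma\bigr)^h=n^{-6d}.$$

This proves the claim.

Group the steps with $\tau>\eta_0\langle y'\rangle$ according to the power of two $r$ for which $r\le\langle y'\rangle<2r$. By Theorem 1 there are $O(\ln M)$ groups. In each group, let $y^*$ be the first breakpoint of its last step.

Every step in the group gains at least $\xi\eta_0r$, by (7). Its gap to $y^*$ is at most $4dL\xi r$, by (6). Corollary 1 bounds the size of the group by $S(1+4dL/\eta_0)$. The whole run therefore has

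$$O\bigl(\Lambda_0\,S\,dL\,\eta_0^{-1}\ln M\bigr)$$

steps. Our choice of $h$ gives $h\ln2d+(d/h)\ln n=O(\ln n+\sqrt{d\ln n\ln2d})$, which yields the stated bound. ∎

When $m=0$, the method is the primal simplex method with Dantzig's rule applied to the dual problem. No run has more than $n^{3d}$ steps, so the probability bound also gives a bound in expectation.

**Corollary 4.** Consider $\max\{b\cdot y: a_j\cdot y\le c_j,\ j\in N\}$, with the constraints perturbed as above. Take the largest number of pivots made by Dantzig's rule, over all starting vertices and all objectives with a finite optimum. Its expectation is at most

$$(n/\sigma)^{O(1)}\exp\bigl(O(\sqrt{d\ln n\ln2d})\bigr).$$

If $n$ and $1/\sigma$ are polynomial in $d\ge2$, this is $2^{O(\sqrt d\,\log d)}$.

Neither of our bounds is polynomial in $d$. Theorem 5 also does not cover unbounded variables, including the slacks of inequality rows, because these can stop a long step while its slope is still large. Both proofs use the fact that the most infeasible variable is the one that leaves, and so they do not apply as they stand to steepest-edge pricing. It remains open whether, from a start chosen independently of the perturbation, the number of long steps is polynomial in $d$, $\ln n$, $1/\sigma$, $g$ and $R$.
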